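# Dimension Four Decides the Complexity of Affinely Invariant Families of Bounded Polynomial Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a polynomial over the integer points of a polytope, subject to a fixed number of polynomial inequalities. The polynomials have fixed degree, belong to a polynomially parametrized family, and may be composed with arbitrary affine maps. We prove that if such a problem is solvable in polynomial time with four integer variables, then it is solvable in polynomial time with any fixed number of them. More precisely, every family has a computable threshold in $\{2,3,4,\infty\}$. The problem is polynomial in each fixed dimension below the threshold and NP-hard from the threshold on. With linear constraints and an objective of degree at most 11, two variables already decide the complexity. In degree 12 the threshold can be 3. We do not know whether the threshold 4 occurs.

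## 1 Introduction

We study

$$\min\{f_1(x) : x\in P\cap\mathbb Z^k,\ f_i(x)\le\omega_i \text{ for } i=2,\dots,r\},\tag{1}$$

where $P$ is a rational polytope, the $\omega_i$ are rational, and the $f_i$ are rational polynomials of degree at most $d$. The numbers $k,d,r$ are constants, and all other data are encoded in binary.

On the negative side, Manders and Adleman [13] proved that it is NP-complete to decide, for positive integers $a,b,c$, whether

$$t^2\equiv a \pmod b \quad\text{for some integer } 0<t<c.\tag{2}$$

Minimizing $(x^2-a-by)^2$ over a rectangle answers this question, so (1) is NP-hard for $k=2$, $d=4$, $r=1$ [7].

On the positive side, (1) is polynomial for linear data [12], for convex data [11], and for a concave objective with $r=1$ [6]. In the plane, with $r=1$, Del Pia and Weismantel [9] solved the quadratic case. Del Pia, Hildebrand, Weismantel and Zemmer [8] then solved the cubic and homogeneous cases. Hildebrand's talk on that work [10] ends by asking how to reach dimension three and beyond.

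Quadratic objectives were recently solved in every fixed dimension by Ari and Hildebrand [2] and independently by Wei. Ari and Hildebrand have also solved cubic objectives over polytopes; see [1, 15] for accounts of these results. Boundedness matters, since cubic minimization over unbounded polyhedra is NP-hard in dimension three [1, 15].

The algorithms of Ari and Hildebrand use identities specific to degrees two and three. We show that, in every degree, the passage from dimension four to all higher dimensions is automatic.

A *system* is an $r$-tuple of real polynomials of degree at most $d$. A *family* is a set of systems $\mathcal F=\{\Phi(\pi,\cdot):\pi\in\Pi\}$ on some $\mathbb R^n$. Here $\Phi$ is an $r$-tuple of rational polynomials in $(\pi,x)$, and $\Pi\subseteq\mathbb R^m$ is a semialgebraic set, defined over $\mathbb Q$, that lies in the closure of its interior. Examples are all cubics in $n$ variables, all binary forms of degree $d$, and a single rational system ($m=0$).

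We write $\mathrm{IP}_k(\mathcal F)$ for problem (1) with $f=\Phi(\pi,\cdot)\circ\varphi$. The rational parameter $\pi\in\Pi$ and the rational affine map $\varphi:\mathbb R^k\to\mathbb R^n$ are part of the input.

**Theorem 1.1 (Four variables decide).** *For every family $\mathcal F$, either $\mathrm{IP}_4(\mathcal F)$ is NP-hard, or $\mathrm{IP}_k(\mathcal F)$ is solvable in polynomial time for every fixed $k$. If $\mathrm{IP}_4(\mathcal F)$ is solvable in polynomial time, then so is $\mathrm{IP}_k(\mathcal F)$ for every fixed $k$.*

The proof identifies the source of hardness. A *degeneration* of $\mathcal F$ is a coefficientwise limit of systems $(\lambda_i f_i\circ\varphi+\mu_i)_{i\le r}$ with $f\in\mathcal F$, $\varphi$ affine, $\lambda_i>0$ and $\mu_i\in\mathbb R$. For a system $g$ on $\mathbb R^k$ put
$$Z(g)=\{x: g_i(x)\le0\text{ for all }i\}.$$
We call $g$ a *valley* if $k\ge2$ and $Z(g)$ is the moment curve $\Gamma_k=\{(t,t^2,\dots,t^k):t\in\mathbb R\}$. The simplest valley is $(y-x^2)^2$. The *threshold* $k_*$ of $\mathcal F$ is the least number of variables of a degeneration that is a valley, or $\infty$ if there is none.

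**Theorem 1.2 (Threshold).** *Let $\mathcal F$ be a family.*

1. *$\mathrm{IP}_k(\mathcal F)$ is NP-hard for every fixed $k\ge k_*$.*
2. *$\mathrm{IP}_k(\mathcal F)$ is solvable in polynomial time for every fixed $k<k_*$.*
3. *$k_*\in\{2,3,4,\infty\}$, and $k_*$ is computable from $\Phi$ and $\Pi$.*

**Theorem 1.3 (Low degree).** *Consider families with $r=1$.*

1. *If $d\le11$, then $k_*\in\{2,\infty\}$. Moreover, $k_*=2$ exactly when $(y-x^2)^2$ or $(y-x^2)^4$ is a degeneration.*
2. *If $d\le23$, then $k_*\ne4$.*
3. *There is a family consisting of one polynomial of degree $12$ in three variables with $k_*=3$.*

| Degree ($r=1$) | $d\le3$ | $4\le d\le11$ | $12\le d\le23$ | $d\ge24$ |
|---|---|---|---|---|
| Finite thresholds that occur | none | 2 | 2, 3 | 2, 3, possibly 4 |

Thus for a family of objectives of degree at most 11, a polynomial algorithm for polygons implies one for polytopes of every fixed dimension. This applies to the planar cubic theorem of [8].

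Section 2 collects tools. Sections 3, 4 and 5 prove the three parts of Theorem 1.2. Section 6 proves Theorem 1.3, and Section 7 gives tractable classes of objectives of arbitrary fixed degree.

Several ingredients have precedents. Branching on hyperplanes is Lenstra's method [12]. Dyadic subdivisions appear in [2, 6], and covers of semialgebraic sets by polylogarithmically many charts appear in [4]. Approximating a long algebraic path by a unipotent one-parameter group is familiar from homogeneous dynamics [14]. The codimension argument in Case 1 of Section 5 is classical differential geometry.

## 2 Tools

### 2.1 Semialgebraic sets and lattice points

Sets have *bounded format* if they are defined by first-order formulas over $\mathbb R$ in which the number of variables, the number of polynomials and their degrees are bounded by constants. We use the following standard facts. For (T1)–(T4) see [3, 5], and for (T5) see [12].

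**(T1)** Sets of bounded format have quantifier-free descriptions of bounded format and boundedly many connected components. Two points in one component are joined in it by a continuous path whose graph has bounded format.

**(T2)** For a set of bounded format given with rational coefficients, one can compute an algebraic point in each component in polynomial time. One can approximate it to $N$ bits in time that is also polynomial in $N$. If the set is open and nonempty, one can therefore compute a rational point in it in polynomial time, by first computing the center and radius of a ball inside it.

**(T3)** A closed semialgebraic set has a finite partition into connected analytic manifolds, called strata, compatible with any given semialgebraic subset. The closure of a stratum is the union of that stratum and strata of smaller dimension. A semialgebraic function on an open set is analytic outside a closed semialgebraic set of smaller dimension.

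**(T4)** If $G,H$ are continuous semialgebraic functions on a compact set and $H$ vanishes wherever $G$ does, then $|G|\ge\eta|H|^N$ for some rational $\eta>0$ and some positive integer $N$.

**(T5)** Let $E$ be the image of the unit ball of $\mathbb R^k$ under a given rational affine bijection. In polynomial time one can find either an integer point of $E$, or a nonzero integer vector along which $E$ has width bounded by a constant depending only on $k$.

### 2.2 Degenerations

Most of the proof does not need a parametrization. A *class* is any set of pairs $(f,P)$, where $f$ is a system and $P$ is a polytope in its domain. A *restriction* of the class is a pair $((\lambda_if_i\circ\varphi+\mu_i)_i,Q)$, where $(f,P)$ is in the class, $\lambda_i>0$, $\mu_i\in\mathbb R$, $\varphi$ is affine, and $Q$ is a polytope with $\varphi(Q)\subseteq P$.

A *degeneration* of the class is a limit of systems $g_\nu$ such that $(g_\nu,[-\nu,\nu]^k)$ is a restriction for every $\nu\in\mathbb N$. For a family we take all pairs $(f,P)$ with $f\in\mathcal F$, which recovers the earlier definition.

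Degenerations are closed under limits, affine substitutions, and positive scaling and shifting of components. In particular, any component may be replaced by $0$.

A system $g$ on $\mathbb R^k$ is *pinched* if $Z(g)$ contains $\Gamma_k$ and has empty interior. This forces $k\ge2$. From now on, $k_*$ denotes the least number of variables of a pinched degeneration of the class. Every valley is pinched, so Lemma 3.2 shows that this agrees with Section 1.

### 2.3 The moment curve

Give $x_j$ weight $j$, and put $\delta_s(x)=(sx_1,\dots,s^kx_k)$. The *initial form* $\operatorname{in}(h)$ of a polynomial is its part of lowest weight $w$. Thus $\operatorname{in}(h)=\lim_{s\downarrow0}s^{-w}h\circ\delta_s$. We set $\operatorname{in}(0)=0$ and apply this operation to systems componentwise.

Identify $x\in\mathbb R^k$ with $1+\sum_jx_j\theta^j/j!$ in the algebra $\mathbb R[\theta]/(\theta^{k+1})$. Multiplication by a point of $\mathbb R^k$ is then an affine bijection of $\mathbb R^k$, and $\Gamma_k=\{\exp(t\theta)\}$. The maps $\tau_t(x)=\exp(t\theta)x$ act transitively on $\Gamma_k$. They are the flow of
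$$\mathcal D=\partial_1+2x_1\partial_2+\dots+kx_{k-1}\partial_k,$$
which lowers weight by one.

## 3 Valleys and Hardness

**Lemma 3.1.** *Let $h$ be a system on $\mathbb R^k$, and let $U$ be an open set such that $Z(h)\cap U$ has empty interior.*

1. *If $0\in U$ and $Z(h)$ contains an arc $\gamma(t)=(t,\dots,t^k)+O(t^{k+1})$ for $t$ near $0$, then $\operatorname{in}(h)$ is pinched.*
2. *Suppose $Z(h)\cap U$ contains the image of an analytic map $\psi$ on an open ball, and this image lies in no hyperplane. Then $\operatorname{in}(h\circ\varphi)$ is pinched for some affine bijection $\varphi$ with $\varphi(0)\in U$.*

*Proof.* (1) Since $\delta_s^{-1}\gamma(st)\to(t,\dots,t^k)$ as $s\downarrow0$, we have $\Gamma_k\subseteq Z(\operatorname{in}h)$. If $Z(\operatorname{in}h)$ had interior, all nonzero $\operatorname{in}(h_i)$ would be negative at some point $x$. All nonzero $h_i$ would then be negative at $\delta_s(x)$ for small $s$. This would be an interior point of $Z(h)\cap U$.

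(2) Choose $k+1$ parameters with affinely independent images, and a polynomial path in the ball passing close to them. Composing with $\psi$ gives an analytic arc $\gamma$ that lies in no hyperplane. The Wronskian $\det(\gamma',\dots,\gamma^{(k)})$ is therefore nonzero at some $t_0$. Put $\varphi(x)=\gamma(t_0)+\sum_jx_j\gamma^{(j)}(t_0)/j!$ and apply (1). ∎

**Lemma 3.2 (Normal form).** *If $k=k_*<\infty$, then some degeneration in $k$ variables is a valley whose components are weighted homogeneous and invariant under all $\tau_t$.*

*Proof.* Let $h$ be a pinched degeneration in $k$ variables. For each nonzero $h_i$, write $h_i(\tau_tx)=\sum_{w\ge w_i}h_{i,w}(t,x)$, where $h_{i,w}$ has weight $w$ in $x$ and $h_{i,w_i}\ne0$. Choose $t_0$ such that all $h_{i,w_i}(t_0,\cdot)$ are nonzero, and put $g=\operatorname{in}(h\circ\tau_{t_0})$.

By Lemma 3.1, $g$ is pinched. Comparing the parts of weight $w_i-1$ in $\partial_t(h_i\circ\tau_t)=\mathcal D(h_i\circ\tau_t)$ gives $\mathcal Dg_i=0$. Hence $g$ is invariant under all $\tau_t$.

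It remains to show that $Z(g)=\Gamma_k$. Stratify $Z(g)$ compatibly with $\Gamma_k$. Call a stratum *spanning* if it lies in no hyperplane. The one-dimensional strata in $\Gamma_k$ are spanning. Let $N$ be a spanning stratum of largest dimension $m$, so $1\le m<k$. Any other stratum whose closure meets $N$ would be spanning and of larger dimension. Thus $Z(g)$ coincides with $N$ near each $p\in N$.

Suppose $m\ge2$, and let $e\ne0$ be tangent to $N$ at $p$. Take an affine space of dimension $k-m+1$ through $p$ whose direction space meets $T_pN$ exactly in $\mathbb Re$. Near $p$ it meets $Z(g)$ in an analytic arc tangent to $e$.

Restrict $g$ to the affine hull of this arc. If the hull had dimension at least two, Lemma 3.1(2) would give a pinched degeneration in fewer than $k$ variables. So the arc is a segment.

Hence $N$ contains a segment through $p$ in every tangent direction. Writing $N$ locally as an analytic graph over $T_pN$ shows that it is flat near $p$. By analytic continuation, $N\subseteq p+T_pN$, a contradiction.

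Therefore $m=1$, and we may take $N\subseteq\Gamma_k$. The sets $Z(g)$ and $\Gamma_k$ then agree near a point of $\Gamma_k$. By invariance under $\tau_t$ they agree near $0$, and by invariance under $\delta_s$ for $s>0$ they are equal. ∎

*Proof of Theorem 1.2(1).* It suffices to treat $k=k_*$. The degenerations of $\mathcal F$ in $k$ variables that are valleys form a nonempty semialgebraic set defined over $\mathbb Q$. Fix one, $g$, with algebraic coefficients. The function $G=\max_ig_i$ is positive off $\Gamma_k$ and zero on $\Gamma_k$. By (T4),
$$G(x)\ge\eta|x_2-x_1^2|^N\quad\text{on }[0,1]^k.$$

Given $a,b,c$, define
$$x(z)=\Big(\frac{z_1}{c},\frac{a+bz_2}{c^2},\frac{z_3}{c^3},\dots,\frac{z_k}{c^k}\Big),\qquad P=\{z:1\le z_1\le c-1,\ x(z)\in[0,1]^k\}.$$
Put $\varepsilon=\eta c^{-2N}/3$. If $t$ solves (2), then $z=(t,(t^2-a)/b,t^3,\dots,t^k)$ is an integer point of $P$ with $G(x(z))=0$. If (2) has no solution, then $G(x(z))\ge3\varepsilon$ at every integer point of $P$.

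Consider the tuples $(\pi,\varphi,\lambda,\mu)$ with $\pi\in\operatorname{int}\Pi$ and $\lambda>0$ for which each $\tilde g_i=\lambda_i\Phi_i(\pi,\cdot)\circ\varphi+\mu_i$ satisfies $|\tilde g_i-g_i|<\varepsilon$ on $[0,1]^k$. They form a nonempty open set of bounded format, defined over $\mathbb Q$. By (T2) we find a rational such tuple in polynomial time.

Now (2) is solvable if and only if some $z\in P\cap\mathbb Z^k$ satisfies $\tilde g_i(x(z))\le\varepsilon$ for all $i$. One instance of $\mathrm{IP}_k(\mathcal F)$ decides this. ∎

## 4 Feasibility Using Inscribed Ellipsoids

The following theorem contains Theorem 1.2(2).

**Theorem 4.1.** *For every class and every fixed $k<k_*$, problem (1) is solvable in polynomial time on the rational restrictions $(f,P)$ of the class in $k$ variables.*

Fix the class and $1\le k<k_*$. Constants in this section may depend on both. Let $\mathcal S$ be the collection of sets $Z(f)\cap\Delta$, where $(f,\Delta)$ is a restriction and $\Delta$ is a full-dimensional simplex in $\mathbb R^k$. These sets have bounded format, and $\mathcal S$ is invariant under affine bijections. We shall cover the points that lie well inside such a set by dilates of few inscribed ellipsoids.

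Ellipsoids are full-dimensional, $\mathbb B$ is the unit ball, and $\lambda E$ is the dilate of $E$ about its center. For $\lambda\ge1$,
$$E\subseteq E'\ \Longrightarrow\ \lambda E\subseteq\lambda E',\tag{3}$$
because $\lambda E$ is the Minkowski sum of $E$ and $\frac{\lambda-1}2(E-E)$.

**Lemma 4.2 (Thickness).** *There is an integer $C_0$ with the following property. Let $S\in\mathcal S$, and let $\psi:[-1,1]^{k+1}\to S$ be a polynomial map of degree at most $k+1$ whose image lies in no hyperplane. Then $\operatorname{im}\psi\subseteq C_0E$ for some ellipsoid $E\subseteq S$.*

*Proof.* Suppose $S_\nu=Z(f_\nu)\cap\Delta_\nu$ and $\psi_\nu$ violate the statement for $C_0=\nu$. By John's theorem we may assume $\mathbb B\subseteq\operatorname{conv}(\operatorname{im}\psi_\nu)\subseteq k\mathbb B$. Scale the nonzero components of $f_\nu$, and the $k+1$ affine functions whose nonnegativity defines $\Delta_\nu$, to have coefficient norm one.

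Along a subsequence, $f_\nu\to h$, $\psi_\nu\to\psi$, and the affine functions tend to nonzero functions $\ell_j$. If $h_i=0$, then the corresponding component of $f_\nu$ is eventually zero. Put $U=\{x:\ell_j(x)>0\text{ for all }j\}$. Every compact subset of $U$ lies in $\Delta_\nu$ for large $\nu$.

The convex hull of $\operatorname{im}\psi$ contains $\mathbb B$. So each $\ell_j\circ\psi$ is a nonzero polynomial that is nonnegative on the cube. Hence $\psi$ maps some open ball into $Z(h)\cap U$, and the image of that ball lies in no hyperplane.

If $Z(h)\cap U$ has interior, it contains a closed ball $E$ on which all nonzero $h_i$ are negative. Then $E\subseteq S_\nu$ and $k\mathbb B\subseteq\nu E$ for large $\nu$, a contradiction.

Otherwise Lemma 3.1(2) gives a pinched system $\operatorname{in}(h\circ\varphi)$ with $\varphi(0)\in U$. For small $s$, the map $\varphi\circ\delta_s$ sends any given cube into $U$, and hence into $\Delta_\nu$ for large $\nu$. So this system is a degeneration, contradicting $k<k_*$. ∎

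Every ellipsoid is uniquely $E=b+M\mathbb B$ with $M$ lower triangular with positive diagonal. We represent it by the matrix $T=\begin{pmatrix}1&0\\b&M\end{pmatrix}$, acting on vectors $(1,x)$, and put $|E|=\det M$. We call $E$ *dyadic* if the diagonal entries of $M$ are integer powers of two.

Put $C=2kC_0$. An ellipsoid $E\subseteq S$ is *$A$-stable* if every ellipsoid $E'\subseteq S$ with $E\subseteq CE'$ satisfies $|E'|\le A|E|$.

**Lemma 4.3.** *There are integers $A,J$ such that, whenever $x+\rho\mathbb B\subseteq S\in\mathcal S$ with $\rho>0$, some dyadic $A$-stable ellipsoid $E$ satisfies $x\in JE$ and $|E|\ge2^{-k-1}\rho^k$.*

*Proof.* For $\lambda\ge1$ let
$$W(\lambda)=\sup\{|E|:E\subseteq S,\ x\in\lambda E\}.$$
This function is finite, nondecreasing and at least $\rho^k$. We first find a bounded $\lambda$ with $W(2C\lambda)\le A_0W(\lambda)$, where $A_0$ is a constant.

By (T1), the graph of $W$ lies in the zero set of a nonzero polynomial of degree at most a constant $D$. Write this polynomial as $\sum_{i\in I}c_iq_i(\lambda)W^i$, where $c_i>0$ and each $q_i$ has coefficient norm one. By compactness there is a constant $\eta>0$ such that each interval
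$$[(2C)^{2j},(2C)^{2j+1}],\qquad j=0,\dots,(D+1)^2,$$
contains a point $\lambda_j$ with $\eta\le|q_i(\lambda_j)|\le1/\eta$ for all $i\in I$.

At $(\lambda_j,W(\lambda_j))$ the terms sum to zero. The two largest in absolute value, say with indices $i<i'$, therefore differ by a factor of at most $D$. So $W(\lambda_j)^{i'-i}$ is within a factor $D/\eta^2$ of $c_i/c_{i'}$. Two indices $j<j'$ share the same pair $(i,i')$. With $\lambda=\lambda_j$ and $A_0=(D/\eta^2)^2$, we obtain
$$W(2C\lambda)\le W(\lambda_{j'})\le A_0W(\lambda).$$

Choose $E_1\subseteq S$ with $x\in\lambda E_1$ and $|E_1|\ge W(\lambda)/2$. Multiplying the columns of its matrix $M$ by factors in $(1/2,1]$ gives a concentric dyadic $E$ with $E\subseteq E_1\subseteq2E$. Thus $x\in2\lambda E$ and $|E|\ge2^{-k-1}W(\lambda)$.

If $E'\subseteq S$ and $E\subseteq CE'$, then $x\in2C\lambda E'$ by (3). Hence $|E'|\le A_0W(\lambda)\le2^{k+1}A_0|E|$. ∎

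For a positive vector $a$, let $\mathcal E_a(S)$ be the set of matrices of $A$-stable ellipsoids whose $M$ has diagonal $a$. This set has bounded format.

**Lemma 4.4 (Rigidity).** *There is a constant $\Lambda_0$ such that $E_1\subseteq\Lambda_0E_0$ whenever $E_0,E_1$ lie in one connected component of some $\mathcal E_a(S)$.*

*Proof.* Join them by a path $T(s)$, $0\le s\le1$, of bounded format. Since the diagonal is constant, $X=T^{-1}T'$ is strictly lower triangular wherever it exists. We use the operator norm and measure length by $\int\|X\|$.

Let $R\ge1$ be a constant to be chosen, and put $\eta=e^{-2R}/(4R)$. Cut the path into a bounded number of pieces. On the interior of each piece we require that $T$ is $C^1$, and that either $X\equiv0$, or $X\neq0$ and $X/\|X\|$ varies by at most $\eta$. We claim that for large $R$ every piece has length at most $R$.

Otherwise, reparametrize part of a piece by length. This gives matrices $T_t$ of stable ellipsoids $F_t$ for $0\le t\le R$, with
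$$T_t'=T_tX_t,\qquad\|X_t\|=1,\qquad\|X_t-X_0\|\le\eta.$$
The matrix $Y_t=T_t^{-1}T_0\exp(tX_0)-I$ satisfies $Y_0=0$ and
$$Y_t'=-X_tY_t+Y_tX_0+(X_0-X_t).$$
Gronwall's inequality gives $\|Y_t\|\le\eta te^{2t}\le1/4$. Consequently,
$$\psi(t,z)=T_0\exp(tX_0)(z)\in F_t\subseteq S\qquad\text{for }0\le t\le R,\ \|z\|_\infty\le\tfrac1{2k}.$$

Since $X_0$ is nilpotent, $\psi$ is a polynomial map of degree at most $k+1$. Lemma 4.2 gives $E'\subseteq S$ with $\operatorname{im}\psi\subseteq C_0E'$. Taking $t=0$ and using (3) gives $F_0\subseteq CE'$. By stability, $|E'|\le A|F_0|$.

The ellipsoid $T_0^{-1}(C_0E')$ contains $\frac1{2k}\mathbb B$ and has normalized volume at most $C_0^kA$. It therefore lies in a ball about $0$ whose radius does not depend on $R$. It also contains $\exp(RX_0)(\frac1{2k}\mathbb B)$, so $\exp(RX_0)$ is bounded independently of $R$. The logarithm is a polynomial map on unipotent matrices. Thus $R=\|RX_0\|$ is bounded by a constant independent of $R$. Choosing $R$ larger than this constant proves the claim.

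The whole path now has bounded length. By Gronwall's inequality, $T(0)^{-1}T(1)$ is bounded, which proves the lemma. ∎

**Proposition 4.5 (Ellipsoid cover).** *There is a constant $\Lambda$ with the following property. Let $S\in\mathcal S$ have rational data, and let $\rho\le1$ and $R\ge2$ be positive rationals with $S\subseteq R\mathbb B$. In polynomial time one can compute $O(\log^k(R/\rho))$ rational ellipsoids $E\subseteq S$ whose dilates $\Lambda E$ cover $\{x:x+\rho\mathbb B\subseteq S\}$.*

*Proof.* The diagonal entries of the ellipsoids in Lemma 4.3 lie between $2^{-k-1}\rho^k/R^{k-1}$ and $R$. This leaves $O(\log^k(R/\rho))$ dyadic diagonals $a$. For each, use (T2) to compute a point $T$ in every component of $\mathcal E_a(S)$. By Lemmas 4.3 and 4.4 and by (3), the $J\Lambda_0$-dilates of these ellipsoids give a cover.

For each such $T$, the number $\log\|T^{-1}\|$ is polynomially bounded. We can therefore compute a rational affine map $\tilde T$ with $\|T^{-1}\tilde T-I\|\le1/4$. The ellipsoid $E=\tilde T(\frac12\mathbb B)$ satisfies $E\subseteq T(\mathbb B)\subseteq4E$. Take $\Lambda=4J\Lambda_0$. ∎

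*Proof of Theorem 4.1.* Scale $f$ to have integer coefficients. By binary search, it suffices to find an integer point of $P$ with $f\le\omega$, for a given $\omega\in\mathbb Z^r$, or to report that none exists.

We use induction on $k$, the case $k=0$ being trivial. The integer points of a rational hyperplane, if any, have an affine parametrization by $\mathbb Z^{k-1}$ that is computable in polynomial time. Substituting it gives another restriction. So we can search any rational hyperplane in polynomial time, and we may assume that $P$ is full-dimensional.

Triangulate $P$ into polynomially many rational simplices $\Delta$, and search their facets. For each $\Delta$ put
$$S=\{x\in\Delta:f_i(x)\le\omega_i+\tfrac12\text{ for all }i\}.$$
Its integer points are exactly the solutions in $\Delta$. A solution in the interior of $\Delta$ has slack at least one in each integral facet inequality, and at least $1/2$ in each polynomial inequality. Bounding the gradients gives a rational $\rho>0$ of polynomial size such that every such solution $x$ satisfies $x+\rho\mathbb B\subseteq S$.

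Apply Proposition 4.5, and then apply (T5) to each ellipsoid $E$. An integer point of $E$ is a solution. Otherwise we obtain a bounded number of hyperplanes covering $\Lambda E\cap\mathbb Z^k$, and we search them. There are polynomially many recursive calls, each of polynomial size. ∎

## 5 Reduction to Four Variables

Valleys exist in every dimension. We show that a valley in normal form with five or more variables always degenerates further, to a valley in the plane. The planar valley is found on the boundary of a tube around the moment curve, at a point selected by an extremal problem.

**Theorem 5.1.** *For every class, $k_*\in\{2,3,4,\infty\}$.*

*Proof.* Suppose $5\le k=k_*<\infty$, and let $g$ be the valley from Lemma 3.2. We construct a degeneration in two variables that is a valley, which is a contradiction.

Let $\mathfrak m$ be the ideal generated by $\theta$. For $z\in\mathfrak m$, let $z_j$ be the coefficient of $\theta^j$, and put $L_\varepsilon(z)=z_4+\varepsilon z_5$. The map $\log:\mathbb R^k\to\mathfrak m$ is a polynomial bijection with polynomial inverse; it is the classical passage from moments to cumulants. Since $\log(\tau_tx)=\log x+t\theta$, the function $L_\varepsilon(\log x)$ is invariant under $\tau_t$.

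**The extremal point.** For $\omega\in\mathbb R^r_{>0}$ let $K_\omega=\{x:g(x)\le\omega\}$. The function $\max_ig_i$ is positive on the unit sphere of $\{x_1=0\}$, and any component taking a positive value has positive weight. By weighted homogeneity, $K_\omega\cap\{x_1=0\}$ is compact. It contains $0$, and its images under the $\tau_t$ cover $K_\omega$. Hence the minimum
$$v(\omega,\varepsilon)=\min\{L_\varepsilon(\log x):x\in K_\omega\}$$
exists. The function $v$ is semialgebraic, nonincreasing in each $\omega_i$, and concave and Lipschitz in $\varepsilon$.

Call $(\omega,\varepsilon)$ *regular* if $v$ is analytic near it, and each $\partial v/\partial\omega_i$ is either nonzero there or identically zero nearby. The other points form a semialgebraic set of smaller dimension. Using this and Sard's theorem, fix $\omega$ such that:

- $(\omega,\varepsilon)$ is regular for all but finitely many $\varepsilon$;
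- for every index set $I$, the point $(\omega_i)_{i\in I}$ is a regular value of $(g_i)_{i\in I}$.

The function $|\partial_\varepsilon^2v|$ is integrable on $(0,1/2)$, whereas $\varepsilon^{-2}$ is not. So we can fix $\varepsilon\in(0,1/2)$ such that $(\omega,\varepsilon)$ is regular and
$$\partial_\varepsilon^2v(\omega,\varepsilon)>-\varepsilon^{-2}.\tag{4}$$

Write $L=L_\varepsilon$, and let $p$ attain $v(\omega,\varepsilon)$. Put $\lambda_i=-\partial v/\partial\omega_i\ge0$ and $I=\{i:\lambda_i>0\}$. For $i\in I$ we have $g_i(p)=\omega_i$, since otherwise $p$ would remain feasible when $\omega_i$ decreases slightly. For $i\notin I$, the function $v$ is locally independent of $\omega_i$.

For $(x,\varepsilon')$ near $(p,\varepsilon)$, the definition of $v$ gives
$$L_{\varepsilon'}(\log x)\ \ge\ v\big(\omega+g(x)-g(p),\,\varepsilon'\big),\tag{5}$$
with equality at $(p,\varepsilon)$. For $i\in I$ expand
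$$H_i(z):=g_i(p\exp z)-\omega_i=\ell_i(z)+B_i(z)+O(|z|^3),$$
with $\ell_i$ linear and $B_i$ quadratic. By invariance, $H_i$ does not depend on $z_1$. Differentiating (5) in $x$ and in $\varepsilon'$ yields
$$\sum_{i\in I}\lambda_i\ell_i=-L,\qquad\partial_\varepsilon v(\omega,\varepsilon)=(\log p)_5.\tag{6}$$
In particular, $I\neq\emptyset$.

**Case 1: $|I|\ge2$.** The set $N=\{x:g_i(x)=\omega_i\text{ for }i\in I\}$ is an analytic manifold of codimension $|I|$. For $x\in N$ and $e\in T_xN$, put $Q_i(e)=\frac12D^2g_i(x)(e,e)$. Choose $u$ with $Dg_i(x)u=-Q_i(e)$ for all $i\in I$. If $s$ has weight one and $t$ has weight two, then
$$g_i(x+se+tu)-\omega_i=Q_i(e)(s^2-t)+\text{terms of weight at least }3.$$
If two of the numbers $Q_i(e)$ have opposite signs, keep the initial forms of these two components and replace the others by zero. This is a valley in two variables. So assume that opposite signs never occur.

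At $p$, use the affine coordinates $x=p(1+w)$ with $w\in\mathfrak m$. The tangent space is $V=\bigcap_{i\in I}\ker\ell_i$, it contains $\theta$, and
$$Q_i(w)=B_i(w)-\tfrac12\ell_i(w^2).$$
We apply (6) three times.

- We have $Q_i(\theta)=-\frac12\ell_i(\theta^2)$ and $\sum\lambda_i\ell_i(\theta^2)=0$. Hence all $\ell_i(\theta^2)$ vanish, and $\theta^2\in V$.
- Next, $Q_i(\theta+t\theta^2)=-t\ell_i(\theta^3)+O(t^2)$ and $\sum\lambda_i\ell_i(\theta^3)=0$. Hence $\theta^3\in V$.
- Finally, $Q_i(\theta+t\theta^3)=-t\ell_i(\theta^4)+O(t^2)$ and $\sum\lambda_i\ell_i(\theta^4)=-1$. Hence one of the forms, say $Q_1$, is indefinite on $V$.

The form $Q_1$ remains indefinite at nearby points of $N$. At such a point, fix $e_0$ with $Q_1(e_0)>0$. If $Q_1(e)<0$, then $Q_1$ changes sign across two lines in the plane spanned by $e_0$ and $e$. Each $Q_i$ must vanish on both lines, so $Q_i(e)=\alpha_iQ_1(e)$ with $\alpha_i=Q_i(e_0)/Q_1(e_0)$. This holds for an open set of $e$, so $Q_i=\alpha_iQ_1$ on the tangent space. The $\alpha_i$ are analytic on $N$ near $p$.

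Parametrize $N$ near $p$ by an analytic immersion $\sigma$, and let subscripts $a,b,c$ on $\sigma$ and $n$ denote partial derivatives. Choose an analytic vector field $n$ along $\sigma$ with $Dg_i(n)=\alpha_i$ for $i\in I$. Put $q_{ab}=-D^2g_1(\sigma_a,\sigma_b)$ and $O=TN+\mathbb Rn$.

Differentiating $g_i\circ\sigma=\omega_i$ twice shows that $\sigma_{ab}-q_{ab}n$ is tangent to $N$. Differentiating again gives
$$q_{ab}n_c\equiv\sigma_{abc}\equiv q_{ac}n_b\pmod O.$$
The matrix $(q_{ab})$ has rank at least two, so every $n_c$ lies in $O$. Thus all derivatives of a frame of $O$ lie in $O$, and $O$ is constant. Its dimension is $k-|I|+1<k$, so $N$ lies in a hyperplane near $p$. This is impossible, because $N$ contains the curve $p\exp(t\theta)$, an invertible affine image of $\Gamma_k$.

**Case 2: $|I|=1$.** Let $I=\{i\}$ and $H=\lambda_iH_i$. By (6),
$$H(z)=-L(z)+B(z)+O(|z|^3),\qquad B=\lambda_iB_i.$$
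Let $z$ be small with $H(z)=0$, and apply (5) at $x=p\exp z$ and $\varepsilon'=\varepsilon+\delta$. By (4) and (6),
$$L(z)+\delta z_5\ge-\frac{\delta^2}{2\varepsilon^2}\quad\text{for all small }\delta.$$
Taking $\delta=-\varepsilon^2z_5$ gives $L(z)\ge\varepsilon^2z_5^2/2$. The hypersurface $H=0$ has tangent space $\ker L$ at $0$, and $L=B+O(|z|^3)$ on this hypersurface. Therefore
$$B(z)\ge\tfrac12\varepsilon^2z_5^2\quad\text{for all }z\in\ker L.\tag{7}$$

Put $\zeta=\varepsilon^2\theta^3-\varepsilon\theta^4+\theta^5$. Then
$$L(\zeta)=L(\theta\zeta)=L(\zeta^2)=0,\qquad L(\theta^2\zeta)=\varepsilon^3.$$
For $\eta=Y_0\theta^2+Z_0\zeta$, consider the polynomial in two real variables
$$h(s,t)=\lambda_i\big(g_i(p(1+s\theta+t\eta))-\omega_i\big)=H(z),\qquad z=\log(1+s\theta+t\eta).$$
Again give $s$ weight one and $t$ weight two. Since $L$ vanishes on $\theta,\theta^2,\theta^3,\eta$ and $\theta\eta$,
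$$-L(z)=\tfrac14s^4-s^2t\,L(\theta^2\eta)+\tfrac12t^2L(\eta^2)+\text{terms of weight at least }5.$$
Also $z-s\theta=t\eta-\frac12s^2\theta^2$ up to terms of weight at least three, and $H$ does not depend on $z_1$. So $h$ has no terms of weight below four. Its part of weight four is $G(s^2/2,\,tY_0,\,tZ_0)$, where
$$G(X,Y,Z)=B\big((Y-X)\theta^2+Z\zeta\big)+X^2-2XY+\tfrac12Y^2+\varepsilon^3Z(Y-2X).$$

By (7), we have $c:=1+B(\theta^2)\ge1$ and
$$G(X,Y,0)=c(X-Y)^2-\tfrac12Y^2,\qquad G(X,0,Z)\ge X^2-2\varepsilon^3XZ+\tfrac12\varepsilon^2Z^2.$$
The last form is positive definite because $\varepsilon<1/2$. Complete the square:
$$G=c\big(X-\ell(Y,Z)\big)^2+\tilde G(Y,Z).$$
Then $\ell(1,0)=1$, $\tilde G(1,0)<0$ and $\tilde G(0,1)>0$. So $\tilde G$ vanishes on two distinct lines, and $\ell$ is nonzero on at least one of them. Choose $(Y_0,Z_0)$ on that line with $\ell(Y_0,Z_0)=1/2$. Then
$$\operatorname{in}(h)=\tfrac c4(t-s^2)^2.$$
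Replacing the other components by zero gives a valley in two variables. ∎

*Proof of Theorem 1.2(3) and Theorem 1.1.* For a family and a given $k$, the existence of a valley among its degenerations in $k$ variables is a first-order sentence over $\mathbb R$ with rational coefficients. By Theorem 5.1, deciding this sentence for $k=2,3,4$ determines $k_*$.

The first statement of Theorem 1.1 now follows from Theorem 1.2. If $\mathrm{IP}_4(\mathcal F)$ is polynomial, then $k_*=\infty$ or $\mathrm P=\mathrm{NP}$. In the latter case every $\mathrm{IP}_k(\mathcal F)$ is polynomial as well, because integer points of a polytope have polynomial size. ∎

## 6 Two and Three Variables

In this section $r=1$. A valley is then a nonnegative polynomial with zero set $\Gamma_k$.

### 6.1 Degree bounds

*Proof of Theorem 1.3(1) and (2).* Let $g$ be the valley from Lemma 3.2, and let $w$ be its weight. The $j$th coordinate axis meets $\Gamma_k$ only at $0$. So $g$ contains the monomial $x_j^{w/j}$, and $w/j$ is a positive even integer. Taking $j=1$ also gives $w\le d$. Hence
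$$2\operatorname{lcm}(1,\dots,k_*)\le w\le d.\tag{8}$$
For $k_*=2,3,4$, the left side is $4,12,24$.

If $k_*=2$, invariance under $\tau_{-x}$ gives
$$g(x,y)=g(0,y-x^2)=c\,(y-x^2)^m,\qquad c>0,\quad m\ge2\text{ even}.\tag{9}$$
For $d\le11$ this leaves $m=2$ and $m=4$. ∎

### 6.2 An example of degree twelve

On $\mathbb R^3$, the polynomials $u=y-x^2$ and $v=z-3xy+2x^3$ are invariant under $\tau_t$. For a small rational $\beta\ne0$, put
$$g=F(u,v)=u^6+\beta u^3v^2+v^4.$$
This is a valley of degree and weight 12, so $k_*\le3$ for the family $\{g\}$. To exclude $k_*=2$, we first show that the Gauss map of the surface $g=1$ has no cusps.

**Lemma 6.1.** *For sufficiently small $\beta\neq0$, there are no point $x_0$ and independent vectors $e,e'$ such that the coefficient of $\xi^i\eta^j$ in $g(x_0+\xi e+\eta e')-1$ vanishes for all $i+2j\le3$.*

*Proof.* The condition says that $g(x_0)=1$, that $e$ lies in the kernel of the quadratic Taylor term restricted to the tangent plane, and that the cubic term vanishes at $e$. It is unchanged if $g-1$ is multiplied by an analytic function that is nonzero at $x_0$.

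By invariance, assume $x_0=(0,u_0,v_0)$. At the displaced point $x_0+(a,b,c+3au_0)$,
$$u=u_0+b-a^2,\qquad v=v_0+c-3ab+2a^3.$$
Euler's identity gives $2uF_u+3vF_v=12$ on $F=1$. Write $p=u^3$ and $q=v^2$, so that $F_v=2v(\beta p+2q)$ and $F_{vv}=2\beta p+12q$.

Suppose $F_v=0$ at $x_0$. Then $F_u\ne0$, the tangent plane is $b=0$, and the quadratic term on it is $-F_ua^2+\frac12F_{vv}c^2$. If $v=0$, then $F_{vv}=2\beta p\ne0$. Otherwise $\beta p=-2q$ and $F_{vv}=8q\ne0$. In both cases the kernel is trivial.

Suppose $F_v\ne0$. Write the curve $F=1$ locally as $v=\chi(u)$. Up to terms of order four, the defining function $v-\chi(u)$ equals
$$(c-\chi'b)+\big(\chi'a^2-3ab-\tfrac12\chi''b^2\big)+\big(2a^3+\chi''a^2b-\tfrac16\chi'''b^3\big).$$
The quadratic term in $(a,b)$ is degenerate exactly when $\Psi:=9+2\chi'\chi''$ vanishes. In that case $\chi'\neq0$, and the kernel is spanned by $(a,b)=(3,2\chi')$. At this vector the cubic term is
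$$-27-\tfrac43(\chi')^3\chi'''=-\tfrac23(\chi')^2\Psi'.$$
It therefore suffices to show that all zeros of $\Psi$ are simple.

Implicit differentiation gives
$$F_v^4\Psi=9F_v^4+2F_u\big(F_{uu}F_v^2-2F_{uv}F_uF_v+F_{vv}F_u^2\big)=36R_\beta(p,q).$$
Here, with $A=2p+\beta q$ and $B=\beta p+2q$,
$$R_\beta=pA\big[4q(5p+\beta q)B^2-12\beta pqAB+3p(\beta p+6q)A^2\big]+4q^2B^4.$$
In particular,
$$R_0=16q\,(9p^5+10p^3q^2+4q^5).$$
The critical points of $9t^5+10t^3+4$ satisfy $t=0$ or $t^2=-2/3$. The values there are $4$ and $4t^3+4$, both nonzero. So the binary sextic $R_0$ is squarefree, and so is $R_\beta$ for small $\beta$.

At a zero of $\Psi$ we have $q\ne0$ because $F_v\ne0$. We have $p\ne0$ because $R_\beta(0,q)=64q^6$. Along $F=1$, Euler's identity gives
$$\frac{d}{du}\Big(\frac pq\Big)=\frac{12u^2}{v^3F_v}\ne0.$$
Hence the zero is simple. ∎

*Proof of Theorem 1.3(3).* Let $K=\{g\le1\}$. On $K$ we have $y=x^2+O(1)$ and $z=x^3+O(1+|x|)$. So every plane meets $K$ in a bounded set.

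Suppose $k_*=2$. By (9), there are affine maps $\varphi_\nu:\mathbb R^2\to\mathbb R^3$ and numbers $\lambda_\nu>0$ and $\omega_\nu$ with
$$\lambda_\nu(g\circ\varphi_\nu-\omega_\nu)\to G:=(y-x^2)^m-1,\qquad m\ge2.$$
Since $G(0)<0\le g$, eventually $\omega_\nu>0$. Composing $\varphi_\nu$ with suitable $\delta_s$ and $\tau_t$, we may assume that $\omega_\nu=1$ and that $\varphi_\nu(0)$ has first coordinate zero.

For large $\nu$, the map $\varphi_\nu$ sends a fixed disc about $0$ into $K$. So the points $\varphi_\nu(0)$ are bounded. The linear parts are bounded too, since otherwise $K$ would contain a line. Pass to a subsequence with $\varphi_\nu\to\varphi$.

If $\lambda_\nu$ had a finite limit point $\lambda$, then $\lambda(g\circ\varphi-1)=G$. The map $\varphi$ would be injective, because $G$ is not invariant under translations along any line. It would then send the parabola to an unbounded planar subset of $K$, which is impossible. Hence $\lambda_\nu\to\infty$ and $g\circ\varphi\equiv1$. It follows that $\varphi$ is a constant map, with value $x_0$, say.

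By the singular value decomposition, after orthogonal changes of coordinates in $\mathbb R^2$,
$$\varphi_\nu(\xi,\eta)=x_\nu+s_\nu\xi e_\nu+t_\nu\eta e_\nu',\qquad1\ge s_\nu\ge t_\nu\ge0,$$
with $e_\nu,e'_\nu$ orthonormal. We may assume that these vectors and the coordinate changes converge. Let $c^\nu_{ij}$ be the coefficients of $g(x_\nu+\xi e_\nu+\eta e'_\nu)-1$. They converge, and the numbers $\lambda_\nu s_\nu^it_\nu^jc^\nu_{ij}$ tend to the coefficients of an orthogonal transform of $G$.

This transform has degree $2m$, and its restriction to $\xi=0$ has degree at least $m$. So $\lambda_\nu s_\nu^{2m}$ and $\lambda_\nu t_\nu^m$ are bounded away from zero. For $i+2j\le3$ it follows that
$$\lambda_\nu s_\nu^it_\nu^j\ge\text{const}\cdot\lambda_\nu^{1-(i+2j)/(2m)}\to\infty,$$
and hence $c^\nu_{ij}\to0$. This contradicts Lemma 6.1. ∎

## 7 Tractable Classes

**Corollary 7.1.** *Fix the dimension and the degree. A rational polynomial $f$ can be minimized over the integer points of a rational polytope $P$ in polynomial time under any one of the following promises.*

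1. *No segment in $P$ contains five points, in order, with $f(x_1)>f(x_2)<f(x_3)>f(x_4)<f(x_5)$.*
2. *The Hessian of $f$ has at most one positive eigenvalue at each point of $P$.*
3. *$f=q+p\circ\ell$, where $q$ is quadratic, $p$ is univariate and $\ell$ is linear.*
4. *The dimension is two, and $\det\nabla^2f$ is a product of complex polynomials of degree at most one.*

*Proof.* By Theorem 4.1, it suffices to exclude the valley $g$ of Lemma 3.2. The derivations of (8) and (9) apply to any class.

(1) The line through two points of $\Gamma_k$ meets $\Gamma_k$ nowhere else. So $g$ shows the forbidden pattern on this line, and so does every sufficiently close approximation of $g$.

(2) The condition passes to restrictions and limits. For $k=2$, the Hessian of $(y-x^2)^m$ at $(0,-1)$ is $\operatorname{diag}(2m,m(m-1))$. For $k\ge3$, minimize $g-\varepsilon|x|^2$ over the unit ball of $\{x_1=0\}$. For small $\varepsilon>0$ the minimum is interior, and there the Hessian of $g$ has at least $k-1\ge2$ positive eigenvalues.

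(3) This form is preserved by affine substitution. It is also preserved by limits, since these polynomials form the orbit of a linear space under the orthogonal group. The part of $g$ of highest degree is a multiple of $x_1^w$ with $w\ge4$, so $\ell$ would be a multiple of $x_1$. The monomial $x_2^{w/2}$ then forces $w=4$. By (8) and (9), $g=c(y-x^2)^2$, whose term $x^2y$ is not allowed.

(4) The condition survives affine substitutions in two variables. It survives limits, as one sees by normalizing the factors. But $\det\nabla^2(y-x^2)^m=-2m^2(m-1)(y-x^2)^{2m-3}$ does not split in this way. ∎

Part 1 contains the quasiconvex, quasiconcave and cubic objectives. Part 2 contains every sum of a concave polynomial and a polynomial in one linear form. Part 4 contains all separable polynomials in the plane, as well as the translated binary forms of [8] with an arbitrary linear term added.

The talk [10] observes that cubic, homogeneous and separable polynomials in the plane are *critically affine*, meaning that their critical sets are finite unions of affine spaces. This property alone does not give tractability. The polynomial $(y-x^2)^2+x^6$ has a single critical point, yet its initial form is a valley, so its family has threshold 2.

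## 8 Open Questions

We do not know whether the threshold 4 occurs. For $r=1$, an example would need degree at least 24. If there is no example for any $r$, then four can be replaced by three in Theorem 1.1. By Theorem 1.3, it cannot be replaced by two unless $\mathrm P=\mathrm{NP}$.

The constant in Lemma 4.2 comes from compactness, so our proof gives no useful dependence on the degree. Are the classes of Corollary 7.1 still polynomial when the degree is part of the input, written in unary?

## References

1. C. Ari, A. Del Pia, R. Hildebrand. Cubic integer programming: unboundedness and the size of optimal solutions. arXiv:2612.15838, 2026.
2. C. Ari, R. Hildebrand. Bounded integer quadratic programming via symmetric displacement covers. arXiv:2609.17889, 2026.
3. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
4. G. Binyamini, D. Novikov. Complex cellular structures. *Ann. of Math.* 190, 2019.
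5. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
6. W. Cook, M. Hartmann, R. Kannan, C. McDiarmid. On integer points in polyhedra. *Combinatorica* 12, 1992.
7. J. A. De Loera, R. Hemmecke, M. Köppe, R. Weismantel. Integer polynomial optimization in fixed dimension. *Math. Oper. Res.* 31, 2006.
8. A. Del Pia, R. Hildebrand, R. Weismantel, K. Zemmer. Minimizing cubic and homogeneous polynomials over integers in the plane. *Math. Oper. Res.* 41, 2016.
9. A. Del Pia, R. Weismantel. Integer quadratic programming in the plane. *Proc. SODA*, 2014.
10. R. Hildebrand. Convex set operators and polynomial integer minimization in fixed dimension. Talk slides, ETH Zürich.
11. L. Khachiyan, L. Porkolab. Integer optimization on convex semialgebraic sets. *Discrete Comput. Geom.* 23, 2000.
12. H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 1983.
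13. K. Manders, L. Adleman. NP-complete decision problems for binary quadratics. *J. Comput. System Sci.* 16, 1978.
14. N. A. Shah. Limit distributions of polynomial trajectories on homogeneous spaces. *Duke Math. J.* 75, 1994.
15. L. Wei. Cubic optimization over three nonnegative integers is NP-hard. arXiv:2611.07269, 2026.
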